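**Abstract**

Claude

*Autonomous unpublished manuscript*

The quick simulation algorithm of Kouritzin, Newton and Wu builds a finite-valued random field one vertex at a time, matching given marginals and covariances. Their main theorem states exactly when the resulting distribution is the same for all simulation orders. We give a short proof of that theorem from a single observation: a centered mixed moment over a set of vertices depends on the order only through the vertex of that set which comes last. Comparing two choices of the last vertex yields necessity and sufficiency together. Their two companion theorems, for sufficiently connected graphs and for completely non-trivial fields on connected graphs with at least four vertices, are also given short proofs.

# Centered Moments and the Permutation Property of Quick Simulation Fields

**Index Terms**

Simulation, Correlated random field, Graph, Centered moment, Lancaster interaction, Permutation Property.

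## I. Introduction

A spatial model is often specified only through a probability mass function (pmf) at each vertex of a graph and a covariance on each edge. Kouritzin, Newton and Wu [1] gave a one-pass algorithm for simulating a field with such data, and it has been used for character recognition [1] and CAPTCHA generation [2]. In [3] they studied its completed-graph form, the *quick simulation algorithm*. The user chooses an order of the vertices and two collections of auxiliary pmfs. If the distribution is the same for every order, the *permutation property* is said to hold. The main result of [3], Theorem IV.1 there, characterizes this property by an identity on triples of vertices. Theorems IV.2 and IV.3 of [3] solve that identity under further hypotheses.

The proof in [3] first obtains a closed form for the joint pmf by induction. It then compares two copies of this double sum under adjacent transpositions, sorting the terms by the positions of their two indices. One such calculation gives necessity and another gives sufficiency. The earlier version [4] also starts by comparing the joint pmf under two permutations. We know of no proof that takes a different route.

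Here we compare centered moments instead. Centering removes the recursive term from the update rule, so each moment can be read from a single step of the algorithm. The main theorem then follows from one subtraction. There is no recursion to solve, no use of transpositions and no division into index ranges.

The device of describing a distribution by centered moments is classical. The moments we use are the additive interactions of Lancaster [5], and for binary variables the expansion (6) below is that of Bahadur [6]; see also [7]. The three theorems are due to the authors of [3]. Our contribution is the moment formula in Proposition III.1 and the proofs, which rely on no result from these references.

**Example I.1.** *Take three vertices with states $\pm1$ and uniform marginals. In the notation of Section II, let each $\tilde\pi_i$ be uniform and let $\hat\pi_i$ have mean $t_i$. The order cannot affect the means or covariances, so it can affect only $E[X_1X_2X_3]$. Proposition III.1 gives the following values.*

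| Last vertex | $E[X_1X_2X_3]$ |
|---|---|
| 1 | $\beta_{12}t_3+\beta_{13}t_2$ |
| 2 | $\beta_{12}t_3+\beta_{23}t_1$ |
| 3 | $\beta_{13}t_2+\beta_{23}t_1$ |

*Thus the permutation property holds exactly when $\beta_{12}t_3=\beta_{13}t_2=\beta_{23}t_1$. We shall see that, on any graph, agreement of the third-order moments forces agreement of all the others.*

Section II defines the algorithm, Section III computes its centered moments, and Section IV proves the three theorems.

## II. Notation and Background

*Probabilistic Setup:* Let $V$ be a set of $N$ vertices. Each $v\in V$ has a finite state space $\mathbf X_v\subset\mathbb R$, a target pmf $\pi_v$, and two auxiliary pmfs $\hat\pi_v$ and $\tilde\pi_v$. The mean and variance of $\tilde\pi_v$ are $\tilde\mu_v$ and $\tilde\sigma_v^2$, and we assume throughout that $\tilde\sigma_v^2>0$. Put

$$g_v(y)=\frac{\tilde\pi_v(y)(y-\tilde\mu_v)}{\tilde\sigma_v^2},\qquad d_v(y)=\hat\pi_v(y)-\pi_v(y).\tag{1}$$

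Then

$$\sum_{y\in\mathbf X_v}g_v(y)=0,\qquad \sum_{y\in\mathbf X_v}y\,g_v(y)=1,\tag{2}$$

so $g_v$ is not the zero function. Configurations are written $x=(x_v)_{v\in V}$, and $X_v$ is the coordinate map at $v$. When no argument is shown, a function with subscript $v$ is evaluated at $x_v$.

*Graph and Covariances:* Let $G$ be an undirected graph on $V$ with a non-zero number $\beta_{uv}=\beta_{vu}$ on each edge. Completing the graph means setting $\beta_{uv}=0$ for all other pairs of distinct vertices. As in [3], $G$ is *sufficiently connected* if each vertex is adjacent to some vertex of degree at least two. It is *disjoint pair rich* if any two distinct non-adjacent vertices have respective neighbors that differ from each other.

*Conditional Probability Update:* Given an order $v_1,\dots,v_N$, the algorithm draws $X_{v_n}$, conditionally on the earlier values, from

$$\pi_{v_n}+\frac{g_{v_n}}{\Pi_{v_1,\dots,v_{n-1}}}\sum_{j<n}\beta_{v_jv_n}\,g_{v_j}\prod_{k<n,\ k\ne j}\hat\pi_{v_k},\tag{3}$$

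where $\Pi_{v_1,\dots,v_{n-1}}$ is the joint pmf of those values. Clearing the denominator gives

$$\Pi_{v_1,\dots,v_n}=\pi_{v_n}\Pi_{v_1,\dots,v_{n-1}}+\sum_{j<n}\beta_{v_jv_n}\,g_{v_j}g_{v_n}\prod_{k<n,\ k\ne j}\hat\pi_{v_k},\qquad \Pi_\emptyset=1.\tag{4}$$

By (2), summing (4) over $x_{v_n}$ returns $\Pi_{v_1,\dots,v_{n-1}}$. In particular, $\Pi_{v_1,\dots,v_N}$ has total mass one. We write $E$ for summation against it.

**Remark II.1.** *The algorithm can be run only when (3) is defined and non-negative, which is called regularity in [3]. We take (4) as the definition of $\Pi_{v_1,\dots,v_N}$ for every order, even if some values are negative. Our arguments never use positivity, so they apply whether or not each order is regular.*

## III. Moments and Marginality of Quick Simulation Fields

Fix a configuration $x$ and define the centered indicators

$$Z_v=\mathbf 1\{X_v=x_v\}-\pi_v(x_v).$$

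**Proposition III.1.** *Let $B\subset V$ be nonempty, and let $w$ be the vertex of $B$ that is simulated last. Then*

$$E\prod_{v\in B}Z_v=M_B^w,\qquad\text{where}\quad M_B^w:=\sum_{u\in B\setminus\{w\}}\beta_{uw}\,g_ug_w\prod_{z\in B\setminus\{u,w\}}d_z.\tag{5}$$

*Proof:* Say $w=v_n$. After summing out the later vertices, we may compute the moment with $\Pi_{v_1,\dots,v_n}$. Multiply (4) by $\prod_{v\in B}Z_v$ and sum one coordinate at a time. A factor $f$ at vertex $v$ contributes $f(x_v)-\pi_v(x_v)\sum_y f(y)$ if $v\in B$, and $\sum_y f(y)$ otherwise. The contributions are therefore:

| Factor | $v\in B$ | $v\notin B$ |
|---|---|---|
| $\pi_v$ | $0$ | $1$ |
| $\hat\pi_v$ | $d_v$ | $1$ |
| $g_v$ | $g_v$ | $0$ |

The first term of (4) contributes zero, because it involves the coordinate $w\in B$ only through $\pi_w$. The $j$th summand contributes zero if $v_j\notin B$. Otherwise it contributes the term $u=v_j$ of (5). ■

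These moments determine the distribution. Indeed, expanding the product gives

$$\Pi_{v_1,\dots,v_N}(x)=E\prod_{v\in V}(\pi_v+Z_v)=\sum_{B\subset V}\Big(E\prod_{v\in B}Z_v\Big)\prod_{v\notin B}\pi_v,\tag{6}$$

where the moment for $B=\emptyset$ is $1$.

**Remark III.1.** *Expanding $\prod_{v\in A}(\pi_v+Z_v)$ in the same way gives the marginal on a subset $A$. By (5), it is the field obtained by simulating $A$ alone in the inherited order. This is the marginality property of [3]. The one- and two-vertex marginals are $\pi_v$ and $\pi_u\pi_v+\beta_{uv}g_ug_v$, so (2) gives $\mathrm{cov}(X_u,X_v)=\beta_{uv}$.*

## IV. Permutation Property

**Definition IV.1.** *The **permutation property** holds if $\Pi_{v_1,\dots,v_N}$, as a function of the configuration $(x_v)_{v\in V}$, is the same for all orders of $V$.*

The following is Theorem IV.1 of [3], with condition (19) of that paper divided by $\tilde\sigma_v^2\tilde\sigma_w^2$. The graph need not be connected, as is remarked in [3] for the equivalence.

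**Theorem IV.1.** *Let $N\ge3$. Among the statements below, 1) and 2) are equivalent, and both follow from 3).*

1) *The permutation property holds.*

2) *For all distinct $u,v,w\in V$ and all $x_v\in\mathbf X_v$, $x_w\in\mathbf X_w$,*
$$\beta_{uv}\,g_v(x_v)\,d_w(x_w)=\beta_{uw}\,g_w(x_w)\,d_v(x_v).\tag{7}$$

3) *There are constants $c_w$ with*
$$\pi_w(x_w)=\hat\pi_w(x_w)+c_w(x_w-\tilde\mu_w)\tilde\pi_w(x_w)\tag{8}$$
*for all $w\in V$ and $x_w\in\mathbf X_w$, such that for all distinct $u,v,w\in V$,*
$$\tilde\sigma_u^2\beta_{vw}c_u=\tilde\sigma_v^2\beta_{uw}c_v=\tilde\sigma_w^2\beta_{uv}c_w.\tag{9}$$

*Proof:* **1) is equivalent to 2):** The distribution and its centered moments determine each other by (6), and any vertex of a set $B$ can be placed last. By Proposition III.1, 1) therefore holds if and only if $M_B^v=M_B^w$ for all $x$, all $B$ and all distinct $v,w\in B$. The term containing $\beta_{vw}$ is common to these two sums, so

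$$M_B^v-M_B^w=\sum_{u\in B\setminus\{v,w\}}g_u\,\big(\beta_{uv}g_vd_w-\beta_{uw}g_wd_v\big)\prod_{z\in B\setminus\{u,v,w\}}d_z.\tag{10}$$

If (7) holds, every bracket is zero. Conversely, if (10) always vanishes, take $B=\{u,v,w\}$ and choose $x_u$ with $g_u(x_u)\neq0$ to obtain (7).

**3) implies 2):** With $t_v=-\tilde\sigma_v^2c_v$, statement 3) reads

$$d_w=t_wg_w\ \text{ for all } w,\qquad \beta_{uv}t_w=\beta_{uw}t_v\ \text{ for all distinct }u,v,w.\tag{11}$$

Multiplying the second identity by $g_vg_w$ and using the first gives (7). ■

The next example shows that 2) does not imply 3) on every connected graph.

**Example IV.1.** *Let $G$ be a star with center $s$ and at least two leaves, and let $\hat\pi_v=\pi_v$ at every leaf. Both sides of (7) are always zero, since $d_v$ can be non-zero only for $v=s$ and every edge contains $s$. So the permutation property holds for any $\hat\pi_s$. If $\pi_s$ is positive on at least three states, $\hat\pi_s$ can be chosen so that $d_s$ is not a multiple of $g_s$, and then 3) fails.*

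Theorem IV.2 of [3] gives the converse for sufficiently connected graphs. Its additional hypothesis that $\hat\pi_v\ne\pi_v$ is not needed.

**Theorem IV.2.** *If $N\ge3$ and $G$ is sufficiently connected, then 1), 2) and 3) are equivalent.*

*Proof:* It remains to derive (11) from (7). Put $t_v=\sum_y y\,d_v(y)$. Multiplying (7) by $x_v$ and summing over $x_v$ gives, by (2),

$$\beta_{uv}d_w=\beta_{uw}t_vg_w.$$

Doing the same with $x_w$ gives $\beta_{uv}t_w=\beta_{uw}t_v$. Together these show that $\beta_{uv}(d_w-t_wg_w)=0$. Any given $w$ has a neighbor $u$ which in turn has a neighbor $v\neq w$. For this choice $\beta_{uv}\ne0$, so $d_w=t_wg_w$. ■

Following [3], call the field *completely non-trivial* if $\hat\pi_v\ne\pi_v$ for every $v$. The equivalence of a) and b) below is Theorem IV.3 of [3], read as explained in Remark IV.1. Statement c) shows that the two graph conditions in a) are redundant.

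**Theorem IV.3.** *Let $G$ be connected, with vertices $v_1,\dots,v_N$ and $N\ge4$. The following are equivalent.*

a) *$G$ is sufficiently connected and disjoint pair rich, the field is completely non-trivial, and the permutation property holds.*

b) *$G$ is complete,*
$$\beta_{uv}\beta_{wz}=\beta_{uw}\beta_{vz}\quad\text{for all distinct }u,v,w,z,\tag{12}$$
*and (8) holds with constants satisfying $c_{v_2}\ne0$ and*
$$c_{v_1}=\frac{\tilde\sigma_{v_2}^2\beta_{v_3v_1}}{\tilde\sigma_{v_1}^2\beta_{v_3v_2}}\,c_{v_2},\qquad c_{v_{i+1}}=\frac{\tilde\sigma_{v_i}^2\beta_{v_{i-1}v_{i+1}}}{\tilde\sigma_{v_{i+1}}^2\beta_{v_{i-1}v_i}}\,c_{v_i}\quad(2\le i<N).\tag{13}$$

c) *The field is completely non-trivial and the permutation property holds.*

*Proof:* Clearly a) implies c). As before, write $t_v=-\tilde\sigma_v^2c_v$.

**c) implies b):** None of the functions $g_v,d_v$ is identically zero, so (7) shows that $\beta_{uv}\ne0$ forces $\beta_{uw}\ne0$. Every vertex has a neighbor, and is therefore adjacent to all other vertices. Thus $G$ is complete, and Theorem IV.2 gives (11) with every $t_v\neq0$. Hence

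$$\frac{t_v}{t_w}=\frac{\beta_{uv}}{\beta_{uw}}\quad\text{for all distinct }u,v,w.\tag{14}$$

The right side is thus independent of $u$, which is (12). The relations (13) are instances of (14).

**b) implies a):** By (12), the ratio $r(v,w)=\beta_{uv}/\beta_{uw}$ does not depend on $u\notin\{v,w\}$. We have $r(w,v)=1/r(v,w)$. For distinct $v,w,z$, taking a fourth vertex as $u$ shows that $r(v,w)r(w,z)=r(v,z)$.

By (13), every $t_v$ is non-zero and $t_v/t_w=r(v,w)$ whenever $v$ and $w$ are consecutive in the list $v_1,\dots,v_N$. Multiplying these ratios gives (14) for all pairs. So (11) holds, and Theorem IV.1 gives the permutation property. Each $d_v=t_vg_v$ is a non-zero function. Finally, a complete graph on $N\ge4$ vertices is sufficiently connected and, vacuously, disjoint pair rich. ■

**Remark IV.1.** *In [3], the relations (13) are displayed after the equivalence and are then used in the proof that b) implies a). We have placed them inside b) because they cannot be omitted when the $\hat\pi_v$ are fixed. For instance, if all the $\beta_{uv}$ are equal and non-zero and all the $\tilde\sigma_v^2$ are equal, then unequal constants $c_v$ violate (9) although (12) holds.*

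*If the $\hat\pi_v$ may instead be chosen, suppose that $G$ is complete, (12) holds and the $\pi_v$ are strictly positive. Then (8) and (13), with any sufficiently small $c_{v_2}\ne0$, define strictly positive pmfs $\hat\pi_v$ for which b), and hence a), holds. As in [3], regularity is a separate requirement.*
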